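# EXACT MINIMAX PREDICTION IN LINEAR REGRESSION WITH INFINITELY MANY PARAMETERS AND AN ARBITRARY ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in linear regression with infinitely many independent standard Gaussian regressors and with coefficients in an ellipsoid whose weights grow polynomially. The errors are independent of the regressors and may have any distribution. We find the minimax risk to within a factor $1+o(1)$, allowing a relative change $o(1)$ in the sample size and in the radius. It is given by an area condition on the Fisher information of the errors smoothed at all scales, and it is attained by a predictor that does not depend on the ellipsoid. For smoothness below one and subexponential errors, the predictor need not know the error law either. The predictors are not computationally efficient. In general the answer is not Pinsker's risk at a self-consistent noise level. For Gaussian errors restricted to a lattice whose mesh shrinks at a critical rate, it is Pinsker's risk for a strictly smaller ellipsoid, and beyond a sharp threshold it falls to the noiseless rate.

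*Key words and phrases.* Linear regression with infinitely many parameters, exact asymptotics of minimax risk, nonregular errors, adaptive prediction, phase transition.

## 1. Introduction

Let a response $y$ depend on regressors $x=(x_1,x_2,\dots)$ through

$$y=\sum_{k=1}^\infty\theta_kx_k+\varepsilon=\langle x,\theta\rangle+\varepsilon,\tag{1}$$

where $\theta\in\ell_2$ is unknown and the error $\varepsilon$ has law $P$. We observe independent copies $(x(t),y(t))$, $t=1,\dots,n$, and a new vector $x(n+1)$. A *predictor* $\hat y$ is a measurable function of these data. Its maximal risk over a set $\Theta$ is

$$\mathscr R[\hat y;\Theta,P]=\sup_{\theta\in\Theta}\mathbb E\big(\hat y-\langle x(n+1),\theta\rangle\big)^2 .$$

If $\varepsilon$ has mean zero and variance $\sigma^2$, this is the maximal mean squared prediction error minus $\sigma^2$.

The model goes back to Shibata (1981) and Breiman and Freedman (1983). For Gaussian errors, Goldenshluger and Tsybakov (2001, 2003) showed that the minimax risk over an ellipsoid is asymptotically the risk $\Pi(n/\sigma^2)$ of Pinsker (1980) in the sequence model with precision $n/\sigma^2$. They attained it adaptively for smoothness above $1/2$. Pathak, Wainwright and Xiao (2023) treat general designs, up to constant factors.

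For other errors the variance is not the relevant quantity. In regular nonparametric regression it is replaced by the inverse Fisher information [Efromovich (1996)]. When the error density has jumps, the rates change [Meister and Reiß (2013), Jirak, Meister and Reiß (2014)]. For finite dimensional linear regression, Compton and Schramm (2026) give lower bounds for symmetric unimodal errors and match them, up to logarithms, for mixtures of a few symmetric log-concave laws. Adaptation to an unknown error law in finite dimension is studied by Stone (1975), Bickel (1982), Gupta, Lee and Price (2023) and Feng, Kao, Xu and Samworth (2024).

In this paper we determine the minimax risk in (1), with its constant, for Gaussian regressors and every error law. No density, moment, symmetry or shape condition is imposed, and $P$ may depend on $n$ within a tight family.

There is a natural guess at the answer. An estimator with squared error $r$ leaves residuals with law $P*\mathscr N(0,r)$. If $J(r)$ is the Fisher information of this law, one expects the risk to solve

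$$r=\Pi\big(nJ(r)\big).\tag{2}$$

We show that the guess is right when $rJ(r)$ is nondecreasing and wrong in general. Structure of $P$ at scales far below the estimation error may be exploited by a global search. A least favorable prior has to spend part of the radius of the ellipsoid on preventing this. The correct formula therefore involves all scales at once.

For a fixed Gaussian prior, the function we minimize is a form of the replica-symmetric potential of statistical physics. Formulas of this type were proved by Reeves and Pfister (2019) for Gaussian errors and by Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) for general output channels. Those papers concern i.i.d. priors, a fixed channel and dimension proportional to $n$, and they determine the mutual information up to $o(n)$. Here the accuracy needed may be a small power of $n$, and competing minima may have different orders of magnitude. We adopt the Hamilton–Jacobi viewpoint of Mourrat (2021), but argue along each sample path. The new step is to bound the increments of the information through the distance from $\theta$ to a short list of estimators. No concentration of overlaps or of the regression free energy is needed, and all errors are relative to the current scale.

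Section 2 defines the prediction method and states the results. Section 3 presents the tools, and Section 4 contains the main proofs. Auxiliary lemmas and the corollaries are proved in the Appendix.

## 2. Minimax risk and adaptive prediction method

Let $\Theta(a,L)=\{\theta:\sum_ka_k^2\theta_k^2\le L^2\}$. We work under three assumptions.

**ASSUMPTION 1.** The $x_k$ are independent $\mathscr N(0,1)$ variables.

**ASSUMPTION 2.** The error is independent of $x$, and its law belongs to $\mathscr P_M=\{P:P([-M,M])\ge1/2\}$.

**ASSUMPTION 3.** The sequence $a$ is nondecreasing, and $a_{\min}k^{\beta_0}\le a_k\le a_{\max}k^{\beta_1}$, where $a_{\min}>0$ and $0<\beta_0\le\beta_1<\infty$.

Assumption 1 is that of Breiman and Freedman (1983). It is narrower than the design assumption of Goldenshluger and Tsybakov (2001). Every law belongs to some $\mathscr P_M$, and $M$ only serves to express uniformity.

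Let $\varphi_r$ be the $\mathscr N(0,r)$ density, and let $p_r$ be the density of $P_r=P*\mathscr N(0,r)$. The smoothed Fisher information [cf. Gupta, Lee and Price (2023)] is

$$J_P(r)=\int (p_r')^2/p_r,\qquad r>0 .$$

It is positive, nonincreasing and at most $1/r$. For a summable sequence $v$ of variances, put

$$m_v(s)=\sum_k\frac{v_k}{1+sv_k},\qquad s_v(r)=\inf\{s\ge0:m_v(s)\le r\}.$$

Thus $s_v(r)$ is the precision at which the prior $\mathscr N(0,\operatorname{diag}v)$ has Bayes risk $r$ in the sequence model. Pinsker's risk is $\Pi_L(s)=\max\{m_v(s):\sum a_k^2v_k\le L^2\}$. With $\sup\emptyset=0$, define

$$\rho_P(v,\nu)=\sup\Big\{r>0:\ \int_z^r\big[s_v(u)-\nu J_P(u)\big]\,du\ge0\ \text{ for all }0<z<r\Big\},\tag{3}$$

$$r_P(\nu,L)=\sup\Big\{\rho_P(v,\nu):\ \sum_ka_k^2v_k\le L^2\Big\}.\tag{4}$$

**THEOREM 1.** *Let Assumptions 1–3 hold and $0<\delta<1/4$. There is $n_0$ such that for all $n\ge n_0$, all $P\in\mathscr P_M$ and every predictor $\hat y$,*

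$$\mathscr R[\hat y;\Theta(a,L),P]\ge(1-\delta)\,r_P\big((1+\delta)n,(1-\delta)L\big).$$

We now define a predictor that attains this bound. It builds candidates from the first $n_1$ observations and selects one with the remaining $n_2$. Put

$$\lambda=\lceil\ln n\rceil^5,\qquad K_n=\exp\sqrt{\ln n},\qquad n_2=\lfloor n/\lambda\rfloor,\qquad n_1=n-n_2 .$$

*Candidates.* A *description* is a binary string of length at most $n$ which encodes, with integers written in binary:

- a partition of some set $\{1,\dots,N\}$ into intervals, called blocks;
- positive rational variances $v_1,\dots,v_N$, constant on the blocks;
- a rational vector $g\in\mathbb R^N$ supported by the first points of the blocks;
- positive rational numbers $\tau,r_1,r_2,u$.

Put $P^\circ=P$. For each description, consider the Bayes model with $\theta\sim\mathscr N(0,\operatorname{diag}v)$, error law $P^\circ_\tau$ and $n_1$ observations. Among rules that output at most $e^{K_n}$ points of $\mathbb R^N$, fix one that maximizes, to within $e^{-\lambda}$, the probability that some point is within squared distance $r_1$ of $\theta$. Apply this rule to the data

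$$Ox_{\le N}(t),\qquad y(t)+\langle x(t),g\rangle+\sqrt\tau\,\xi(t),\qquad t\le n_1 .\tag{5}$$

Here the $\xi(t)$ are independent standard normal variables, and $O$ is block diagonal with independent Haar orthogonal blocks. Each output point $c'$ gives a candidate $c=O^\top c'-g$. We attach to it the number $u$, the weight $\ell=\lambda+K_n+2(1+\text{length of the description})$, and the functions

$$\psi=f*\varphi_u,\qquad w=f^2*\varphi_u,$$

where $f$ is $-\sqrt{r_2}\,(\ln p^\circ_{r_2})'/\lambda$ clipped to $[-1,1]$.

*Selection.* Number the candidates so that the $\ell_j$ are nondecreasing. A bar denotes an average over the last $n_2$ observations, with $\psi_j,\psi_j',w_j$ evaluated at $y-\langle x,c_j\rangle$. Call $j$ *eligible* if

$$u_j\big(\overline{\psi_j'}\big)^2\ge\lambda^4\big(\overline{w_j}+\ell_j/n_2\big)\ell_j/n_2 .$$

Set $\Delta_{jj}=0$, and for eligible $k<j$ set

$$\Delta_{jk}=-\Delta_{kj}=2\,\overline{\langle x,c_k-c_j\rangle\psi_j}\Big/\overline{\psi_j'}-\|c_k-c_j\|^2+u_j-u_k .$$

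Let $\hat\jmath$ minimize $\max_k\Delta_{jk}$, both indices being eligible. Project $c_{\hat\jmath}$ on the ball of radius $n$, and take $0$ if no index is eligible. Let $\hat\theta^*$ be the expectation of the result over the artificial variables $O$ and $\xi$. The predictor is $\hat y^*=\langle x(n+1),\hat\theta^*\rangle$. It depends on $P$ but not on $(a,L)$.

**THEOREM 2.** *Let Assumptions 1–3 hold and $0<\delta<1/4$. There is $n_0$ such that for all $n\ge n_0$ and all $P\in\mathscr P_M$,*

$$\mathscr R[\hat y^*;\Theta(a,L),P]\le(1+\delta)\,r_P\big((1-\delta)n,(1+\delta)L\big).\tag{6}$$

The dependence on $P$ can also be removed. Let $\mathscr E_M=\{P:\int e^{|y|/M}dP\le2\}\subset\mathscr P_{2M}$. Let $\mathscr G(M,A,\tau)$ be a smallest subset of $\mathscr E_M$ that contains, for each $P\in\mathscr E_M$, a law $P^\circ$ with $\|p_\tau-p^\circ_\tau\|_1\le n^{-A}$. Define $\hat y^{**}$ in the same way as $\hat y^*$, except that a description also encodes integers $M,A$ and the index of $P^\circ$ in $\mathscr G(M,A,\tau)$. This predictor depends on the data alone.

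**THEOREM 3.** *Let Assumptions 1–3 hold with $\beta_1<1$, and let $0<\delta<1/4$. For every $M$ there is $n_0$ such that $\hat y^{**}$ satisfies (6) for all $n\ge n_0$ and all $P\in\mathscr E_M$.*

Write $\mathscr R_n$ for the minimax risk. The next two results evaluate it for $a_k=k^\beta$, $\beta>0$. In this case Pinsker's formula reads

$$\Pi_L(s)^{2\beta+1}\sim(2\beta+1)L^2\Big(\frac{\beta}{(\beta+1)s}\Big)^{2\beta},\qquad s\to\infty.\tag{7}$$

**COROLLARY 1.** *Let Assumptions 1 and 2 hold and $a_k=k^\beta$. Let $P$ be fixed, and let $rJ_P(r)$ be nondecreasing, as it is for log-concave $P$. Then $r_P(n,L)$ is the largest root of (2). If also $J_P(r)\sim Br^{-\gamma}$ as $r\to0$, then*

$$\mathscr R_n^{\,2\beta(1-\gamma)+1}\sim(2\beta+1)L^2\Big(\frac{\beta}{(\beta+1)Bn}\Big)^{2\beta}.$$

Gaussian errors have $\gamma=0$ and $B=\sigma^{-2}$, which gives the classical constant. The next result shows what happens without the monotonicity condition.

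**COROLLARY 2.** *Let Assumptions 1 and 2 hold and $a_k=k^\beta$. Let $P$ put masses proportional to $e^{-y^2/2}$ at the points $y\in h\mathbb Z$, where $h\sim bn^{-\beta}$ and $b>0$. There is a constant $C_\beta\in(0,\infty)$, defined in (24), such that:*

(i) *if $C_\beta b^2<L^2$, then $\mathscr R_n\sim\Pi_{L'}(n)$, where $L'^2=L^2-C_\beta b^2$;*

(ii) *if $C_\beta b^2>L^2$, then $\mathscr R_n\asymp n^{-2\beta}$.*

By (25) below, every root of (2) in this example is either $O(n^{-2\beta}\ln^2n)$ or equivalent to $\Pi_L(n)$. In case (i) the minimax risk is therefore equivalent to none of the roots. The lattice changes the constant although its mesh is smaller than the estimation error by a power of $n$.

**REMARK.** Corollary 2 shows that an arbitrarily small relative change of $L$ can change the order of the risk. At such critical points Theorems 1 and 2 locate the transition, but they do not give the risk inside the transition window. The predictors use an exhaustive search, and we make no claim about polynomial time methods.

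## 3. The main tools

From now on $n$ is large. Positive constants $c,C$ may depend on $M,\delta,L$ and the constants in the assumptions, but not on $n$, $P$ or $\theta$. The letter $Z$ denotes a standard normal variable, and $\omega(r)=rJ(r)$.

### 3.1. Smoothed Fisher information

**LEMMA 1.** *Let $b_k^2(r)=\int(p_r^{(k)})^2/p_r$ and $J=J_P$. For every $P$ and $0<z<r$:*

(i) *$b_k^2(r)\le k!\,r^{-k}$ and $b_k^2(r)\le(k-1)!\,z^{1-k}J(r-z)$;*

(ii) *$0\le-rJ'(r)\le CJ(r)\ln^4(e/\omega(r))$, with an absolute constant $C$;*

(iii) *$J(r)\ge c/(M^2+r)$ if $P\in\mathscr P_M$.*

The proof is in the Appendix. For $P\in\mathscr P_M$, and also for $P_\tau$ with $\tau\le1$, parts (ii) and (iii) give

$$|\ln J(r)-\ln J(r')|\le\lambda\,|\ln(r/r')|,\qquad r,r'\in[n^{-C},n^C].\tag{8}$$

### 3.2. Gaussian priors

Put

$$I_v(s)=\tfrac12\sum_k\ln(1+sv_k),\qquad\Lambda_v(r)=\sup_{s\ge0}\big[I_v(s)-sr/2\big]=\tfrac12\int_r^\infty s_v .$$

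The supremum is attained at $s=s_v(r)$. Since $sm_v(s)$ increases, $rs_v(r)$ is nonincreasing. By (3), $\rho_P(v,\nu)$ is nondecreasing in $v$ and nonincreasing in $\nu$.

Fix constants $c_0,C_0>0$ and $\alpha>1$. Call $v$ *thick* if $\sum v_k\le C_0$ and, for some $N\in[n^2,\infty]$, we have $v_k\ge c_0k^{-\alpha}$ for $k\le N$ and $v_k=0$ for $k>N$.

**LEMMA 2.** *Let $v$ be thick, $P\in\mathscr P_M$, $Q=P_\tau$ with $0\le\tau\le1$, and $n/4\le\nu\le4n$. Then $\rho=\rho_Q(v,\nu)$ is the largest global minimizer of $U(r)=\Lambda_v(r)+\frac\nu2\int_1^rJ_Q$. Moreover,*

$$cn^{1-\alpha}\le\rho\le C_0,\qquad D:=\nu\rho J_Q(\rho)\ge c\max\{n^{1/\alpha},\rho^{-1/(\alpha-1)}\}.$$

PROOF. Counting the indices with $sv_k\ge1$ gives $sm_v(s)\ge c\min(s^{1/\alpha},n^2)$ for large $s$. Take $s_1=Cn^\alpha$ such that $s_1m_v(s_1)\ge4n$. For $z\le m_v(s_1)$ we have $s_v(z)\ge4n/z\ge\nu J_Q(z)$. Hence $\rho\ge4n/s_1$. Also $\rho\le\sum v_k$, because $s_v$ vanishes beyond this point.

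The set in (3) consists of those $r$ for which $U(r)\le U(z)$ for all $z<r$, and it contains $\rho$. Suppose $U(r)\le U(\rho)$ for some $r>\rho$. Then the largest minimizer of $U$ on $[\rho,r]$ is a larger element of the set, which is impossible.

Finally, $U'(\rho)=0$ gives $s:=s_v(\rho)=\nu J_Q(\rho)\ge cn$ and $D=s\rho=sm_v(s)$. Since $D\le4n$, we get $D\ge cs^{1/\alpha}$. Both bounds on $D$ follow. □

The theorems rest on the following statement, in which nothing depends on $N$.

**PROPOSITION 1.** *Let $v$ be thick with $N<\infty$, $P\in\mathscr P_M$, $n^{-C_0}\le\tau\le1$ and $0<\delta<1/4$. Suppose that $\theta\sim\mathscr N(0,\operatorname{diag}v)$ and that we have $n'\in[n/2,n]$ observations with error law $Q=P_\tau$.*

(a) *Every estimator, possibly randomized, satisfies with probability at least $1-e^{-\lambda/2}$*

$$\|\hat\theta-\theta\|^2\ge(1-\lambda^{-2})\rho_Q(v,(1+\delta)n').$$

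(b) *There is a list of at most $e^{K_n}$ estimators $c$ such that, with probability at least $1-e^{-\lambda/2}$,*

$$\min_c\|c-\theta\|^2\le(1+\lambda^{-2})\rho_Q(v,(1-\delta)n').$$

### 3.3. Increments of the information

In the rest of this section we work in the setting of Proposition 1. We write $J=J_Q\le1/\tau$, let $q_r$ be the density of $Q_r$, and drop the subscript $v$.

Call $\nu\in[n/3,2n]$ *stable* if

$$\rho_Q\big(v,(1-\lambda^{-5})\nu\big)\le(1+\lambda^{-4})\,\rho_Q\big(v,(1+\lambda^{-5})\nu\big).\tag{9}$$

The monotone function $\ln\rho_Q(v,\cdot)$ has total variation $O(\ln n)$ by Lemma 2. Hence every subinterval of $[n/3,2n]$ of length $\delta n/4$ contains a stable point. Fix one, and put

$$\rho=\rho_Q(v,\nu),\qquad j=J(\rho),\qquad D=\nu j\rho,\qquad\eta=\lambda^{-10},\qquad r_{\min}=\tau/n^2,$$

$$H(r)=\tfrac12\int_\rho^rJ,\qquad\Gamma(r)=|H(r)|+j\rho,\qquad H^\pm=H\pm\eta\Gamma .$$

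Both $H^+$ and $H^-$ are increasing. Considering the cases $|\ln(r/\rho)|\le1/\lambda$ and $|\ln(r/\rho)|>1/\lambda$ in (8), we obtain

$$\omega(r)\le C\lambda\Gamma(r),\qquad r_{\min}\le r\le n.\tag{10}$$

The letter $K$ denotes quantities bounded by a fixed power of $\lambda$. By Lemma 2, $K\le\eta D$.

Extend the sample to $\lfloor2\nu\rfloor$ observations. Add the process $Y_s=s\theta+W_s$, where $W$ is an independent Brownian motion in $\mathbb R^N$. Let $\mathscr F(t,s)$ be generated by the first $t$ observations, by $Y$ up to time $s$, and by an independent randomization. Let $\mu_{t,s}$ be the posterior given $\mathscr F(t,s)$. With further independent standard normal variables $Z_i^\circ$, define the centered information

$$F(t,s)=\ln\frac{d\mu_{t,s}}{d\mu_{0,0}}(\theta)-\sum_{i\le t}\ln\frac{q_0(\varepsilon(i))}{q_\rho(\varepsilon(i)+\sqrt\rho Z_i^\circ)} .$$

We consider $F$ on a grid of at most $K$ points. The values of $t$ are the multiples of $d=\lfloor\eta^4\nu\rfloor$ in $[0,2\nu]$. The values of $s$ are of two kinds:

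- the multiples of $\Delta=(1+6\eta)dj$ in $[0,3\nu j]$;
- a geometric progression from $1/n$ to $s_{\max}=1/r_{\min}$ with ratio in $[1+\eta^3/2,1+\eta^3]$.

**LEMMA 3.** *There are $\mathscr F(t,s)$-measurable lists $\mathscr L(t,s)\subset\mathbb R^N$ of size at most $e^K$, increasing in $t$ and $s$, with the following property. Let*

$$r(t,s)=r_{\min}\vee\min_{c\in\mathscr L(t,s)}\|\theta-c\|^2 .$$

*With probability at least $1-e^{-\lambda/2}$, we have $r(t,s)\le n$ and, for all grid values $t<t'$ and $s<s'$,*

$$I((1-\eta)s)-K\le F(0,s)\le I((1+\eta)s)+K,\tag{11}$$

$$(t'-t)H^-(r(t',s))-K\le F(t',s)-F(t,s)\le(t'-t)H^+(r(t,s))+K,\tag{12}$$

$$\tfrac{1-2\eta}2(s'-s)r(t,s')-K\le F(t,s')-F(t,s)\le\tfrac{1+\eta}2(s'-s)r(t,s)+K.\tag{13}$$

*Any given estimator based on $n'$ observations may be included in all lists with $t\ge n'$.*

### 3.4. Comparison inequalities

Inequalities (12) and (13) are a discrete form of the equation $\partial_tF=H(2\partial_sF)$. The next lemma is a deterministic consequence of (11)–(13).

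**LEMMA 4.** *On the event of Lemma 3, for every grid value $t$,*

$$F(t,0)\le\Lambda(\rho)+C\lambda^{-9}D.\tag{14}$$

*If a real number $T$ satisfies $T\ge t+\eta\nu$ and $|T-\nu|\le\lambda^{-5}\nu/2$, then also*

$$F(t,0)+(T-t)H^-(r(t,0))\ge\Lambda(\rho)-C\lambda^{-9}D.\tag{15}$$

## 4. Proofs

The proof of Lemma 3 uses the following bound, which is proved in the Appendix.

**LEMMA 5.** *Let $\varepsilon\sim Q$, $Z$ and $Z^\circ$ be independent, and let $0\le z\le n$. Put $V=\ln q_\rho(\varepsilon+\sqrt\rho Z^\circ)-\ln q_z(\varepsilon+\sqrt zZ)$. Then*

$$\ln\mathbb Ee^{\kappa V}\le\kappa H(z)+C\kappa^2\lambda\Gamma(z),\qquad|\kappa|\le\lambda^{-2}.$$

PROOF OF LEMMA 3. Since $r(t,s)$ will be nonincreasing in both arguments, it suffices to treat adjacent grid points. Each assertion below fails with probability at most $n^Ce^{-\lambda}$, and there are at most $K$ of them. We discard the event $\|\theta\|^2>n-1$, which has probability at most $e^{-cn}$.

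*Step 1. Proof of (11).* The Gaussian posterior gives

$$F(0,s)=I(s)+\sum_k\Big(\frac{sv_k}{1+sv_k}\Big)^{1/2}\xi_k\xi_k',$$

with independent standard normal $\xi_k,\xi'_k$. The sum has log-Laplace transform at most $\kappa^2sm(s)$ for $|\kappa|\le1/2$. Its modulus is therefore at most $\eta sm(s)/4+K$. Both $I((1+\eta)s)-I(s)$ and $I(s)-I((1-\eta)s)$ are at least $\eta sm(s)/4$, so (11) follows.

*Step 2. A decomposition.* Fix an edge from $(t,s)$ to $(t+d,s)$. Sums and products below run over $t<i\le t+d$. Let $c_i$ be points depending on $\theta$ and $\mathscr F(i-1,s)$, with $z_i=\|\theta-c_i\|^2\le n$. Put

$$R_i=y(i)-\langle x(i),c_i\rangle,\qquad V_i=\ln q_\rho(\varepsilon(i)+\sqrt\rho Z_i^\circ)-\ln q_{z_i}(R_i).$$

Let $\pi_i$ be the predictive density of $y(i)$ given $x(i)$ and $\mathscr F(i-1,s)$, evaluated at $y(i)$. By Bayes' formula,

$$F(t+d,s)-F(t,s)=\sum V_i+\sum\ln\frac{q_{z_i}(R_i)}{\pi_i}.\tag{16}$$

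Lemma 5 with $\kappa=\pm\eta\lambda^{-2}$, applied conditionally on $\theta$ and the past, gives

$$\Big|\sum\big(V_i-H(z_i)\big)\Big|\le\frac\eta2\sum\Gamma(z_i)+K.\tag{17}$$

*Step 3. The lower bound in (12).* We choose the $c_i$ by asking questions about $\theta$. Put $\eta_0=\eta\lambda^{-2}$ and start with the center $c=0$. Whenever a center is chosen, ask for the smallest multiple $\bar z$ of $e^{-2\lambda}$ with $\bar z\ge\|\theta-c\|^2$. Let $\mu$ denote the current posterior given the data and all answers so far.

Before each observation, repeat the following as long as $\bar z>r_{\min}$. In a fixed dense sequence of unit vectors, find the first $\zeta$ such that

$$\mu\{\theta:\langle\theta-c,\zeta\rangle>\eta_0\sqrt{\bar z}\}>e^{-\lambda}.$$

If there is none, stop and take the observation. Otherwise ask whether $\theta$ lies in this half-space. If it does, replace $c$ by $c+\eta_0\sqrt{\bar z}\,\zeta$. Let $c_i$ and $\bar z_i$ be the values in force at observation $i$.

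A positive answer multiplies $\bar z$ by at most $1-\eta_0^2/2$, so there are at most $K$ positive answers. Each question has conditional probability above $e^{-\lambda}$ of a positive answer. By Markov's inequality, at most $e^{3\lambda}$ questions are asked, except on an event of probability $e^{-\lambda}$. Given the data, the whole run is determined by the ordinal numbers of the positive answers and the values of $\bar z$. There are at most $e^K$ such records with at most $e^{3\lambda}$ questions. The centers produced by all of them form an $\mathscr F(t+d,s)$-measurable list, which we attach to the edge. It contains every $c_i$.

Now condition on the data and answers preceding observation $i$, and drop the index. Replace $\theta-c$ by the vector with the same direction and length $\sqrt{\bar z}$. This changes the law of $(x,R)$ by at most $e^{-\lambda}/\sqrt\tau$ in total variation. Let $\tilde q(\cdot\mid x)$ be the resulting conditional density of $R$, and put $1+\chi^2=\mathbb E_x\int\tilde q^2/q_{\bar z}$. The Hermite expansion

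$$q_0(y-\sqrt{\bar z}Z)=\sum_{k\ge0}(-\sqrt{\bar z})^kq_{\bar z}^{(k)}(y)\,\mathrm{He}_k(Z)/k!$$

gives

$$\chi^2=\sum_{k\ge1}\mathbb E[\varrho^k]\,\frac{\bar z^k}{k!}\int\frac{(q_{\bar z}^{(k)})^2}{q_{\bar z}},$$

where $\varrho$ is the cosine of the angle between two independent copies of $\theta-c$ under $\mu$.

By the first bound in Lemma 1(i), the coefficients of the $\mathbb E[\varrho^k]$ sum to at most $\bar z/\tau$. Thus $\chi^2\le1/n$ if $\bar z\le r_{\min}$. Otherwise the stopping rule gives $\mathbb P(|\varrho|>2\eta_0)\le2e^{-\lambda}$. We then use the second bound in Lemma 1(i) with $z=4\eta_0\bar z$, followed by (8) and (10). In both cases,

$$\chi_i^2\le\frac\eta2\Gamma(z_i)+\frac1n .\tag{18}$$

For any conditional density $\pi$, the Cauchy–Schwarz inequality gives

$$\mathbb E_x\int\tilde q\,(\pi/q_{\bar z})^{1/2}\le(1+\chi^2)^{1/2}.$$

Couple the true and modified laws at each step. Then the product of the factors $\{\pi_i/[q_{\bar z_i}(R_i)(1+\chi_i^2)]\}^{1/2}$, set to zero if a coupling fails, has expectation at most one. The product of the ratios $q_{\bar z_i}(R_i)/q_{z_i}(R_i)$ has expectation one. Two applications of Markov's inequality yield

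$$\sum\ln\frac{q_{z_i}(R_i)}{\pi_i}\ge-\sum\chi_i^2-3\lambda .$$

With (16)–(18), the increment of $F$ is at least $\sum H^-(z_i)-K$. Replacing $z_i$ by $z_i\vee r_{\min}$ costs at most $dr_{\min}/\tau\le1$. This gives the lower bound in (12) once the list of the edge is included in $\mathscr L(t+d,s)$.

*Step 4. The lower bound in (13).* Let $\bar\theta_u$ be the mean of $\mu_{t,u}$. By Itô's formula,

$$F(t,s')-F(t,s)=\frac12\int_s^{s'}\|\theta-\bar\theta_u\|^2du+\int_s^{s'}\langle\theta-\bar\theta_u,dW_u\rangle .$$

By the exponential martingale inequality, this is at least $\frac{1-\eta}2\int_s^{s'}\|\theta-\bar\theta_u\|^2du-\lambda/\eta$. Attach to the edge the points $\bar\theta_u$ at $n$ independent uniform times in $[s,s']$. Except with probability $(1+\eta)^{-n}$, one of them has squared error at most $1+\eta$ times the average over $[s,s']$. Since $s_{\max}r_{\min}=1$, the lower bound follows.

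*Step 5. The upper bounds.* Let $\mathscr L(t,s)$ consist of $0$, the lists of all edges contained in $[0,t]\times[0,s]$, and the given estimator if $t\ge n'$. Let $c$ be its point nearest to $\theta$, and let $z=\|\theta-c\|^2$. By Markov's inequality, an $\mathscr F(t,s)$-measurable density for future data exceeds $e^\lambda$ times the true predictive density with probability at most $e^{-\lambda}$.

For (12), apply this to the uniform mixture of the densities $\prod q_{z'}(y(i)-\langle x(i),c'\rangle)$. The mixture is over $c'\in\mathscr L(t,s)$ and the multiples $z'\le n$ of $e^{-2\lambda}$. Since $q_{z'}\ge\{(z+\tau)/(z'+\tau)\}^{1/2}q_z$ for $z'\ge z$, the last sum in (16) with $c_i=c$ is at most $K$. Now use (17).

For (13), use the uniform mixture of the laws $\mathscr N((s'-s)c',(s'-s)\mathrm{Id})$ for $Y_{s'}-Y_s$. This gives

$$F(t,s')-F(t,s)\le\tfrac12(s'-s)z+\langle\theta-c,W_{s'}-W_s\rangle+K\le\tfrac{1+\eta}2(s'-s)z+K .\qquad\square$$

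PROOF OF LEMMA 4. *Proof of (14).* Concavity of $H$ gives

$$H^+(r)\le\tfrac{1+\eta}2jr-\tfrac12j\rho+2\eta j\rho .\tag{19}$$

Write $t=pd$ and $A_k=\sum_{i=0}^{p-1}r(id,(k+p-i)\Delta)$. The $A_k$ are nonincreasing and lie in $[pr_{\min},pn]$. Hence $A_{k-1}\le(1+\eta)A_k$ for some $1\le k\le\lambda/\eta$.

Move from $(0,(k+p)\Delta)$ to $(t,k\Delta)$, alternately decreasing $s$ by $\Delta$ and increasing the first coordinate by $d$. By (12), (13) and (19),

$$F(t,k\Delta)-F(0,(k+p)\Delta)\le\tfrac{1+\eta}2djA_{k-1}-\tfrac{1-2\eta}2\Delta A_k-\tfrac12tj\rho+C\eta D .$$

The first two terms have a nonpositive sum, by the choice of $k$ and $\Delta$. Next, $F(t,0)\le F(t,k\Delta)+K$ by (13). Finally, $(1+\eta)(k+p)\Delta\le tj+C\eta\nu j$. Thus (11) and the inequality $I(s)\le\Lambda(\rho)+s\rho/2$ prove (14).

*Proof of (15).* Denote the given grid value by $t_0$. We use a minimum principle, as in the theory of monotone schemes [Crandall and Lions (1984)]. On $[r_{\min},n]$ define

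$$\tilde H(z)=-\eta j\rho+\frac12\int_\rho^zJ(u)\Big(\frac\rho u\Big)^\eta\big(1-\eta\operatorname{sign}(u-\rho)\big)du .$$

This function is strictly concave, $z^\eta\tilde H'(z)$ is nonincreasing, and $H-C\eta\lambda\Gamma\le\tilde H\le H^-$. For $t\le t_0$ put

$$\phi(t,s)=\min_{r_{\min}\le z\le n}\Big[\tfrac12(1+\eta)^2sz-(T-t)\tilde H(z)\Big],$$

and let $z(t,s)$ be the minimizer. It depends only on $s/(T-t)$. If this ratio is divided by $b>1$, the minimizer grows by a factor at most $b^{1/\eta}$. Let $s^+$ be the grid value following $s>0$. Since $s^+/s\le1+\eta^3$ and $d\le\eta^3(T-t)$, we get

$$z(t-d,s)\le(1+\eta)z(t,s^+).\tag{20}$$

Let $K_0$ be the error term in (12) and (13), and let $i(s)$ be the rank of $s$ in the grid. We claim that

$$F(t,s)-\phi(t,s)-K_0i(s)+2K_0t/d,\qquad t\le t_0,\ s>0,$$

attains its minimum over the grid at $t=0$. Suppose that $(t,s)$ is a minimizer with $t>0$. If $s<s_{\max}$, compare it with $(t,s^+)$ and use (13):

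$$\tfrac{1+\eta}2(s^+-s)r(t,s)\ge\phi(t,s^+)-\phi(t,s)\ge\tfrac12(1+\eta)^2(s^+-s)z(t,s^+).$$

By (20), $r(t,s)\ge z(t-d,s)$. The same holds if $s=s_{\max}$, because then $z(t-d,s)=r_{\min}$. Now compare with $(t-d,s)$:

$$F(t,s)-F(t-d,s)\le d\tilde H(z(t-d,s))-2K_0\le dH^-(r(t,s))-2K_0 .$$

This contradicts (12) and proves the claim. Consequently,

$$\min_{s>0}\,[F(t_0,s)-\phi(t_0,s)]\ge\min_{s>0}\,[F(0,s)-\phi(0,s)]-K.\tag{21}$$

We first bound the left side of (21). Let $r_0=r(t_0,0)$, and choose $s_*\le s_{\max}$ with $z(t_0,s_*)=r_0$. Let $s$ be the smallest positive grid value with $s\ge s_*$. Then $s\le(1+\eta)s_*+1/n$ and $\phi(t_0,s)\ge\phi(t_0,s_*)$. By (13), the left side of (21) is at most $F(t_0,0)+(T-t_0)H^-(r_0)+K$.

For the right side, fix $s$ and put $z_0=m((1-\eta)s)$. Then $I((1-\eta)s)=\Lambda(z_0)+(1-\eta)sz_0/2$. Insert $z=r_{\min}\vee(1-3\eta)z_0$ in the definition of $\phi(0,s)$. By (11) and (10),

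$$F(0,s)-\phi(0,s)\ge\Lambda(z_0)+T\tilde H(z)-K\ge\Lambda(z_0)+T\big[H(z_0)-C\eta\lambda\Gamma(z_0)\big]-K .$$

Since $|T-\nu|\le\lambda^{-5}\nu/2$, the last expression is at least

$$\min_\pm\big[\Lambda(z_0)+(1\pm\lambda^{-5})\nu H(z_0)\big]-C\lambda^{-9}D .$$

By Lemma 2, the two brackets are minimized at $\rho_\pm=\rho_Q(v,(1\pm\lambda^{-5})\nu)$, and $\Lambda+\nu H\ge\Lambda(\rho)$ everywhere. Each bracket is therefore at least $\Lambda(\rho)-\lambda^{-5}\nu|H(\rho_\pm)|$. By (8) and (9), $|H(\rho_\pm)|\le C\lambda^{-4}j\rho$. This proves (15). □

PROOF OF PROPOSITION 1. (a) Choose a stable $\nu\in[(1+\delta/2)n',(1+\delta)n']$, and include $\hat\theta$ in the lists. Let $t$ be the first grid value with $t\ge n'$. Subtracting (14) from (15) with $T=\nu$ gives $H(r(t,0))\ge-C\lambda^{-9}j\rho$. Since $H(r)\le j(r-\rho)/2$, we get $r(t,0)\ge(1-\lambda^{-2})\rho$. This exceeds $r_{\min}$, because $\rho=D/(\nu j)\ge\tau/\nu$. Monotonicity of $\rho_Q(v,\cdot)$ completes the proof.

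(b) Choose a stable $\nu\in[(1-\delta)n',(1-\delta/2)n']$. Let $d'$ be a multiple of $d$ between $\lambda^{-6}\nu/20$ and $\lambda^{-6}\nu/10$. Let $t_0$ be the first grid value with $t_0\ge\nu$. For $i\le\lambda$ put $t_i=t_0+2id'$ and $H_i=H^-(r(t_i,0))$. Note that $t_\lambda\le n'$.

Apply (14) at $t_{i+1}$, then (12), then (15) at $t_i$ with $T=t_i+d'$. This gives

$$2H_{i+1}\le H_i+C\lambda^{-9}D/d'\le H_i+C\lambda^{-3}j\rho .$$

Since $H_0\le\lambda$ and $j\rho\ge1/\nu$, iteration gives $H_\lambda\le C\lambda^{-3}j\rho$. By (8), $J\ge j/3$ on $[\rho,(1+1/\lambda)\rho]$. Hence $r(t_\lambda,0)\le(1+C\lambda^{-3})\rho$, and $\mathscr L(t_\lambda,0)$ is the required list. Its randomization can be fixed at a best value. □

PROOF OF THEOREM 1. Given a predictor with finite risk, let $\hat\theta_k$ be the integral of $\hat y\,x_k(n+1)$ over $x(n+1)$. By Bessel's inequality, the risk at $\theta$ is at least $\mathbb E\|\hat\theta-\theta\|^2$. It therefore suffices to consider estimators.

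Put $\nu=(1+\delta)n$. Choose $v$ with $\sum a_k^2v_k\le(1-\delta)^2L^2$ such that

$$r:=\rho_P(v,\nu)\ge(1-\delta/2)\,r_P(\nu,(1-\delta)L).$$

Fix $\alpha>2\beta_1+1$ and replace $v_k$ by $v_k\vee c_0k^{-\alpha}$, which does not decrease $r$. For small $c_0$ the new sequence is thick and satisfies $\sum a_k^2v_k\le(1-\delta/2)L^2$.

By Lemma 2, a fixed negative power $\tau$ of $n$ satisfies $\tau\le r/n$ and $\tau a_{9n}^2\le1/n$. Truncate $v$ at an index $N\ge n^2$ with $\sum_{k>N}v_k\le\tau$, and call the result $v'$. Put $Q=P_\tau$. Then $s_{v'}(z)\ge s_v(z+\tau)$ and $J_Q(z)=J_P(z+\tau)$, so (3) gives $\rho_Q(v',\nu)\ge r-\tau$.

Take the prior $\theta=\theta'+\theta''$ with independent terms. Here $\theta'\sim\mathscr N(0,\operatorname{diag}v')$, while $\theta''$ has independent $\mathscr N(0,\tau/n)$ entries in the first $9n$ positions and zeros elsewhere. The smallest singular value of an $n\times9n$ standard Gaussian matrix is at least $\sqrt n$ with probability at least $1-e^{-n/2}$ [Davidson and Szarek (2001)]. On this event, the vector $(\langle x(t),\theta''\rangle)_{t\le n}$ is conditionally Gaussian with covariance at least $\tau\,\mathrm{Id}$. The data can then be simulated from observations with parameter $\theta'$ and error law $Q$.

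By Proposition 1(a), $\|\hat\theta-\theta'\|^2\ge(1-o(1))r$ with probability $1-o(1)$. Also $\|\theta''\|^2\le10\tau$ with probability $1-o(1)$. By Markov's inequality, $\theta\in\Theta(a,L)$ with probability at least $\delta/4$. Under the prior conditioned on this event, the average risk is thus at least $(1-o(1))r$. □

The selection rule is a tournament in the spirit of Birgé (2006). We need the following property of it, proved in the Appendix. Expectations are over a new observation, with the candidates held fixed.

**LEMMA 6.** *Put $E_j=\|\theta-c_j\|^2+u_j$, $S_j=\mathbb E\psi_j'$ and $\sigma_j^2=(\mathbb Ew_j+\ell_j/n_2)\ell_j/n_2$. With probability at least $1-Ce^{-\lambda}$, every $j$ with $u_jS_j^2\ge\lambda^5\sigma_j^2$ is eligible, and $E_{\hat\jmath}\le(1+C/\lambda)E_j$ for all eligible $j$.*

PROOF OF THEOREMS 2 AND 3. We prove (6) with a multiple of $\delta$ in place of $\delta$, for small $\delta$. This suffices. Fix $\theta\in\Theta(a,L)$ and $\alpha>2\beta_1+1$; for Theorem 3 take $\alpha<3$. Let $A$ be a large constant. Exponents denoted by $C$ in the expressions $n^{C-A}$ below do not depend on $A$.

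*Step 1. A good description.* Take $N\ge n^2$ to be a power of $n$ such that $\|\theta_{>N}\|\le n^{-A}$. Split $\{1,\dots,N\}$ into $O(\ln n)$ blocks, on each of which $k$ varies by a factor at most $2$ and $a_k^2$ by a factor at most $1+\delta$. Let $v$ consist of the block means of $\theta_k^2+ck^{-\alpha}$, rounded up to rational numbers by a factor at most $1+\delta$. For small $c$, the sequence $v$ is thick and $\sum a_k^2v_k\le(1+\delta)^3L^2$. Hence

$$\rho_0:=\rho_P(v,(1-3\delta)n)\le r_P\big((1-3\delta)n,(1+2\delta)L\big).$$

Put $D_0=n\rho_0J_P(\rho_0)$. Choose rational numbers such that

$$\tau\asymp\lambda^{-2}\rho_0,\qquad r_1/\rho_0-1\in[\lambda^{-2},2\lambda^{-2}],\qquad r_2/\rho_0-1\in[\lambda^{-1},2\lambda^{-1}].$$

Choose $g$ so that on each block $B$ the norm of $\theta+g$ is within $n^{-A}$ of $(\sum_{k\in B}v_k)^{1/2}$. This is possible since $\|\theta_B\|^2\le\sum_{k\in B}v_k$. These choices require $O(\ln^2n)$ bits.

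For Theorem 3, choose also $P^\circ\in\mathscr G(M,A,\tau)$ approximating $P$. We bound the size of this set by moment matching [cf. Ghosal and van der Vaart (2001)]. The mass outside $[-\lambda,\lambda]$ is at most $2e^{-\lambda/M}$. Split this interval into pieces of length $\sqrt\tau$. For $|z|\le1$, the $k$th term of the expansion

$$\varphi_1(y-z)=\sum_kz^k\mathrm{He}_k(y)\varphi_1(y)/k!$$

has $L_1$ norm at most $(k!)^{-1/2}$. So $p_\tau$ is determined within $n^{-A}$ by the first $\lambda$ rescaled moments of $P$ on each piece, each given to $O(\ln n)$ bits. Thus $\ln|\mathscr G|\le\lambda^4\tau^{-1/2}$.

By Lemma 2, $D_0\ge cn^{1/\alpha}$ and $\rho_0^{-1/2}\le CD_0^{(\alpha-1)/2}$, where the exponent is below one if $\alpha<3$. In both theorems, the weight of our description therefore satisfies

$$\ell\le n^{-c}D_0\tag{22}$$

for any $u$ given by $O(\ln n)$ bits. In particular, its length is at most $n$.

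*Step 2. A good candidate.* For every law,

$$\omega(r)=\sup_f\int\big(-2\sqrt r\,fp_r'-f^2p_r\big).$$

The optimal $f$ is $\mathbb E[Z\mid\varepsilon+\sqrt rZ=\cdot\,]$, so the restriction $|f|\le\lambda$ changes the supremum by at most $e^{-\lambda}$. Hence $|\omega_P(r)-\omega_{P^\circ}(r)|\le n^{C-A}$ for $r\ge2\tau$. Put $Q=P^\circ_\tau$. With (8) we obtain

$$(1-\delta)n_1J_Q(z)\ge(1-3\delta)nJ_P(z),\qquad\rho_0\le z\le C_0 .$$

This implies $\rho_Q(v,(1-\delta)n_1)\le\rho_0$. Otherwise (3) with $z=\rho_0$ would give a point $r>\rho_0$ with $\int_{\rho_0}^r[s_v-(1-3\delta)nJ_P]\ge0$, contrary to Lemma 2. By Proposition 1(b), the list rule of our description fails with probability at most $2e^{-\lambda/2}$ in its Bayes model.

In that model, consider the event that every block norm of the parameter is within $n^{-A}$ of $(\sum_{k\in B}v_k)^{1/2}$. Its probability is at least $\exp(-C\ln^2n)$. Conditionally on it, the rule fails with probability at most $e^{-\lambda/3}$. The conditioned parameter can be coupled with $O(\theta_{\le N}+g)$ to within distance $n^{C-A}$. Since the errors have a Gaussian component of variance $\tau$, its data and the data (5) can be coupled to coincide with probability $1-n^{C-A}$. With probability at least $1-n^{C-A}$, some candidate $c$ thus satisfies

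$$z:=\|\theta-c\|^2\le(1+3\lambda^{-2})\rho_0 .$$

We may use the same rule and the same randomization for descriptions that differ only in $u$.

*Step 3. Selection.* Take the copy $j$ of this candidate with $|z+u_j-r_2|\le n^{-A}$. Then $u_j\ge\rho_0/(2\lambda)$, and

$$S_j=-\int fp_{z+u_j}',\qquad\mathbb Ew_j=\int f^2p_{z+u_j}.$$

Replacing $p_{z+u_j}$ by $p^\circ_{r_2}$ changes these integrals by at most $n^{C-A}$. By (8), $\omega^\circ:=\omega_{P^\circ}(r_2)\asymp D_0/n$. The definition of $f$ now gives $S_j\ge\omega^\circ/(2\lambda\sqrt{r_2})$ and $\mathbb Ew_j\le\omega^\circ$. By (22), $u_jS_j^2\ge\lambda^5\sigma_j^2$.

Lemma 6 yields $\|c_{\hat\jmath}-\theta\|^2\le(1+C/\lambda)\rho_0$ with probability at least $1-n^{C-A}$. After projection the loss never exceeds $4n^2$, and $\rho_0\ge cn^{1-\alpha}$. For large $A$, the exceptional event therefore contributes $o(\rho_0)$. Averaging over the randomization does not increase the risk. Finally, the prediction risk at $\theta$ equals $\mathbb E\|\hat\theta^*-\theta\|^2$. □

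## APPENDIX

PROOF OF LEMMA 1. (i) With $Y=\varepsilon+\sqrt rZ$, we have

$$A_k:=(-\sqrt r)^k\,\frac{p_r^{(k)}}{p_r}(Y)=\mathbb E[\mathrm{He}_k(Z)\mid Y].$$

This gives the first bound. For the second, use $p_r^{(k)}=p_{r-z}'*\varphi_z^{(k-1)}$. Up to sign, $p_r^{(k)}/p_r$ is the conditional expectation of $z^{(1-k)/2}(\ln p_{r-z})'(X)\mathrm{He}_{k-1}(Z)$ given $X+\sqrt zZ$, where $X\sim P_{r-z}$ is independent of $Z$. Apply Jensen's inequality.

(ii) By scaling, take $r=1$, so that $b_1^2=\omega$. We have $\mathbb Ee^{A_1^2/4}\le\sqrt2$, and Gaussian hypercontractivity gives $\|A_k\|_4\le3^{k/2}\sqrt{k!}$. Integration by parts yields

$$b_k^2\le b_{k-1}b_{k+1}+\mathbb E|A_1A_{k-1}A_k| .$$

Put $l=\lceil\ln(e/\omega)\rceil+1$ and $T=C_1l$. For large $C_1$ and $2\le k\le l$, the event $|A_1|>T$ contributes at most $Ce^{-T^2/16}3^ll!\le b_1^2$ to the expectation. Whenever $b_{k-1},b_k\ge b_1$, it follows that

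$$b_{k+1}/b_k\ge b_k/b_{k-1}-T-1 .$$

Suppose $b_2/b_1>(T+4)l$. By induction, $b_{k+1}/b_k>3l$ for all $k\le l$. Then $b_{l+1}>(3l)^le^{-l/2}>\sqrt{(l+1)!}$, contrary to (i). Hence $b_2\le Cl^2b_1$. The heat equation gives the standard identity

$$-J'(r)=\int\big((\ln p_r)''\big)^2p_r .\tag{23}$$

Thus $-J'(1)=\mathbb E(A_2-A_1^2)^2\le2b_2^2+2\mathbb EA_1^4\le Cl^4\omega$, where we split the last expectation at $|A_1|=T$.

(iii) The law $P_r$ gives mass at least $1/3$ to $[-M-\sqrt r,M+\sqrt r]$, while $\sup p_r\le\int|p_r'|\le\sqrt{J(r)}$. □

PROOF OF LEMMA 5. Write $\sqrt zZ=B_z$ for a Brownian motion $B$ independent of $(\varepsilon,Z^\circ)$. Then $V=V_1+V_2$, where

$$V_1=\ln\frac{q_\rho(\varepsilon+\sqrt\rho Z^\circ)}{q_\rho(\varepsilon+B_\rho)},\qquad V_2=\ln\frac{q_\rho(\varepsilon+B_\rho)}{q_z(\varepsilon+B_z)} .$$

Rotate $B_\rho/\sqrt\rho$ into $Z^\circ$ along a quarter circle. At each angle, the derivative of the logarithm is distributed as $A_1Z'$. Here $Z'$ is an independent standard normal variable, $\mathbb EA_1^2=j\rho$ and $\mathbb Ee^{A_1^2/4}\le\sqrt2$. By Jensen's inequality and a split at $A_1^2=\lambda$,

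$$\mathbb Ee^{2\kappa V_1}\le\mathbb Ee^{\pi^2\kappa^2A_1^2/2}\le1+C\kappa^2j\rho .$$

Next, let $z_1\le z_2$ be the numbers $z,\rho$ in increasing order. Then $V_2=\pm U$, where

$$U=\ln\frac{q_{z_1}(X)}{q_{z_2}(X+\sqrt{z_2-z_1}\,Z)},\qquad X\sim Q_{z_1}.$$

Clearly $\mathbb Ee^{-U}=1$. Itô's formula for $\ln q_u(\varepsilon+B_u)$, whose coefficients are integrable by Lemma 1, gives $\mathbb EU=|H(z)|$. A pointwise comparison of the Gaussian kernels gives

$$U\le\frac12\ln\frac{z_2+\tau}{z_1+\tau}+\frac{Z^2}2\le C\ln n+\frac{Z^2}2 .$$

For $u\le\lambda$ we have $e^{2\kappa u}-1-2\kappa u\le C\kappa^2\lambda(e^{-u}-1+u)$. The event $U>\lambda$ contributes at most $\kappa^2e^{-\lambda/2}$ to the expectation of the left side. Hence $\ln\mathbb Ee^{2\kappa V_2}\le2\kappa H(z)+C\kappa^2\lambda\Gamma(z)$. The Cauchy–Schwarz inequality completes the proof. □

PROOF OF LEMMA 6. By Stein's identity, $\mathbb E[\langle x,\zeta\rangle\psi_j]=\langle\theta-c_j,\zeta\rangle S_j$. By the Cauchy–Schwarz inequality, $\psi_j^2\le w_j\le1$ and $u_j\psi_j'^2\le w_j$. For a unit vector $\zeta$ and $k\ge2$, a split at $\langle x,\zeta\rangle^2=\lambda$ gives

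$$\mathbb E|\langle x,\zeta\rangle\psi_j|^k\le k!\,(C\lambda)^{k/2}\big(\mathbb Ew_j+e^{-\lambda/4}\big).$$

Also $\sum_je^{-\ell_j}\le e^{-\lambda}$. Apply Bernstein's inequality at level $2\ell_j$ and take a union bound. With probability at least $1-Ce^{-\lambda}$, the following hold for all $k<j$, with $\zeta$ the direction of $c_k-c_j$:

$$\overline{w_j}+\ell_j/n_2\asymp\mathbb Ew_j+\ell_j/n_2,\qquad\sqrt{u_j}\,\big|\overline{\psi_j'}-S_j\big|\le C\sigma_j,$$

$$\big|\overline{\langle x,\zeta\rangle\psi_j}-\langle\theta-c_j,\zeta\rangle S_j\big|\le C\sqrt\lambda\,\sigma_j .$$

The first two relations hold for every $j$ and prove the claim about eligibility. For eligible $j$ we have $\sigma_j\le C\lambda^{-2}\sqrt{u_j}\,|\overline{\psi'_j}|$, so that

$$\Big|\overline{\langle x,\zeta\rangle\psi_j}\Big/\overline{\psi_j'}-\langle\theta-c_j,\zeta\rangle\Big|\le\big(\sqrt{u_j}+\|\theta-c_j\|\big)/\lambda .$$

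Therefore $|\Delta_{jk}-(E_j-E_k)|\le5(E_j+E_k)/\lambda$ for all eligible pairs. Let $i$ minimize $E_i$ over the eligible indices. Then $\max_k\Delta_{ik}\le10E_i/\lambda$. Hence $\Delta_{\hat\jmath i}\le10E_i/\lambda$, which gives $E_{\hat\jmath}\le(1+C/\lambda)E_i$. □

PROOF OF COROLLARY 1. If $P$ is log-concave, then $0\le-(\ln p_r)''\le1/r$. So (23) gives $-J'\le J/r$, and $rJ(r)$ is nondecreasing.

Under this monotonicity, the integrand in (3) changes sign at most once, from positive to negative, because $rs_v(r)$ is nonincreasing. The condition in (3) is then equivalent to $r\le m_v(\nu J(r))$. Maximizing over $v$ gives the first assertion. The second follows from (7) and Theorems 1 and 2 on letting $\delta\to0$. □

PROOF OF COROLLARY 2. *Step 1. The constant.* Let $J_\circ(z)$ be the Fisher information of $\mathscr N(0,z)$ wrapped on $\mathbb R/\mathbb Z$. The function $zJ_\circ(z)$ is continuous, takes values in $(0,1]$ and tends to $1$ at $0$. Its Fourier series shows that $J_\circ(z)\le Ce^{-2z}$ for $z\ge1$.

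For integrable $w\ge0$ on $(0,\infty)$, define $m_w,s_w,\Lambda_w$ with integrals in place of sums. Put

$$C_\beta(X)=\inf\Big\{\int\xi^{2\beta}w(\xi)\,d\xi:\ 2\Lambda_w(z)\ge\int_z^XJ_\circ\ \text{ for }0<z<X\Big\},\qquad C_\beta=\lim_{X\to\infty}C_\beta(X).\tag{24}$$

The limit is nondecreasing.

To see that it is positive, let $B=\int\xi^{2\beta}w$. Use the inequality $\ln(1+sw)\le\gamma w+\ln_+(s/\gamma)$ with $\gamma=sz\xi^{2\beta}/B$. It gives $2\Lambda_w(z)\le2\beta(B/z)^{1/(2\beta)}$, and so $C_\beta(2)>0$.

To see that it is finite, take $w=c_1\xi^{-\beta-1}$ on $[\xi_0,4]$. At $s=1/w(\xi)$ with $3\xi_0\le\xi\le3$, we have $sm_w(s)\ge\xi/3$ and $m_w(s)\ge cc_1\xi^{-\beta}$. For small $\xi_0$ this implies

$$zs_w(z)\ge\min\{1,(cc_1/z)^{1/\beta}/3\},\qquad z\le X.$$

The right side is at least $zJ_\circ(z)$ for a large $c_1$ that does not depend on $X$.

*Step 2. Scaling.* The density $p_r(y)$ is proportional to $\varphi_{1+r}(y)$ times a wrapped normal density evaluated at $y/(h(1+r))$. Poisson summation gives, uniformly for $r\le C$,

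$$J_P(r)=(1+o(1))\Big[\frac1{1+r}+\frac1{h^2(1+r)^2}J_\circ\Big(\frac r{h^2(1+r)}\Big)\Big].\tag{25}$$

In particular, $J_P(h^2z)\sim h^{-2}J_\circ(z)$ uniformly for bounded $z$.

Associate with a sequence $v$ the function $w(\xi)=nh^{-2}v_{\lceil n\xi\rceil}$. Then

$$\Lambda_v(h^2z)=n\Lambda_w(z),\qquad\sum k^{2\beta}v_k\ge h^2n^{2\beta}\int\xi^{2\beta}w.\tag{26}$$

The asserted asymptotics are stable under small changes of $b$ and $L$. By Theorems 1 and 2, it suffices to prove them for $r_P(n,L)$, with $n$ real.

*Step 3. Upper bounds.* Let $\sum k^{2\beta}v_k\le L^2$ and $r=\rho_P(v,n)\ge Xh^2$. By (3) and (25),

$$2\Lambda_v(h^2z)\ge(1-o(1))\,n\int_z^XJ_\circ,\qquad z<X.$$

Split $v=v'+v''$ into the parts with $k\le\kappa n$ and $k>\kappa n$. The variational formula for $\Lambda$ gives $\Lambda_v(u)\le\Lambda_{v'}(\delta u)+\Lambda_{v''}((1-\delta)u)$. The inequality used in Step 1 gives

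$$2\Lambda_{v'}(\delta h^2z)\le\sum_{k\le\kappa n}\ln_+\frac{L^2}{\delta h^2zk^{2\beta}}\le Cn\kappa\ln(e/\kappa)\ln(e+1/z).$$

For $z\le X/2$ we have $\int_z^XJ_\circ\ge c_X\ln(e+1/z)$. For small $\kappa$, therefore,

$$2\Lambda_{v''}((1-\delta)h^2z)\ge(1-\delta)n\int_z^{X/2}J_\circ,\qquad z<X/2 .$$

Apply (26) to $v''/(1-\delta)$, with $(1-\delta)n$ in place of $n$. We obtain

$$\sum k^{2\beta}v_k''\ge(1-\delta)^{2\beta+1}(b^2-o(1))\,C_\beta(X/2).$$

In case (ii) this is impossible for small $\delta$ and large $X$, so $r_P(n,L)\le Xh^2$. In case (i) it shows that $\sum k^{2\beta}v_k'$ exceeds $L'^2$ by an arbitrarily small amount at most. Moreover,

$$r=m_v(nJ_P(r))\le m_{v'}(nJ_P(r))+L^2(\kappa n)^{-2\beta}.$$

With (25) and (7), this gives $r_P(n,L)\le(1+o(1))\Pi_{L'}(n)$.

*Step 4. Lower bounds.* In case (ii), take $v_k=cn^{-2\beta-1}$ for $k\le4n$. Since $J_P(r)\le1/r$, this gives $r_P(n,L)\ge cn^{-2\beta}$.

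In case (i), let $v$ be the coordinatewise maximum of three sequences.

The first is $v^{(1)}_k=\delta n^{-\beta}k^{-\beta-1}$, $k\le n$. It satisfies $\sum k^{2\beta}v_k^{(1)}\le C\delta$, with $C$ depending only on $\beta$. As in Step 1,

$$s_{v^{(1)}}(h^2z)\ge c_\delta nh^{-2}z^{-1-1/\beta},\qquad1\le z\le\ln^2n .$$

Choose $X$ so large that, for $X\le z\le\ln^2n$, this bound is at least $2n/\delta$ times the second term in (25). For larger $z$ that term is $o(1)$.

The second is $v^{(2)}_k=h^2\int_{(k-1)/n}^{k/n}w$, where $w$ attains $C_\beta(X)$ to within $\delta$. Then $\sum k^{2\beta}v_k^{(2)}\le b^2(C_\beta+\delta)+o(1)$. By Jensen's inequality and (26), $2\Lambda_{v^{(2)}}(h^2z)\ge n\int_z^XJ_\circ$ for $z<X$. Also $s_{v^{(2)}}$ vanishes beyond $X'h^2$, where $X'=X\vee\int w$.

The third sequence attains $r=\Pi_{L''}(n)$, where $L''^2$ is the part of $L^2$ not used by the first two. It satisfies $s_{v^{(3)}}\ge n$ on $(0,r]$.

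On $(0,r]$ we thus have

$$s_v\ge\delta s_{v^{(1)}}+(1-\delta)\big(s_{v^{(2)}}+n\mathbf 1_{(X'h^2,\,r]}\big).$$

On $[Xh^2,r]$, the first and last terms together exceed $(1-2\delta)nJ_P$ pointwise. For $z<Xh^2$, the integral of the middle term over $[z,r]$ exceeds $(1-2\delta)n\int_z^{Xh^2}J_P$. Hence $\rho_P(v,(1-2\delta)n)\ge r$. Replace $n$ by $n/(1-2\delta)$ and let $\delta\to0$. □
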